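# Sinkhorn Distributional Reinforcement Learning Solves the Uncertainty Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributional RL (SinkhornDRL) trains particles by gradient steps on a Sinkhorn divergence with quadratic cost, and the particles are read as an estimate of the return distribution. We determine what the tabular algorithm actually learns. The particle mean performs exactly TD learning, and the centered particles never see the rewards. Their variance tends to zero and is asymptotic to the solution of
$$u=\frac{\varepsilon}{4n}+\gamma^2P^\pi u,$$
where $n$ is the visit count weighted by the step sizes. This is the *uncertainty Bellman equation* from the theory of exploration. The result holds from every nondegenerate initialization in episodic tasks with a constant step size, and from small initializations in every finite MDP. It extends to vector rewards and to finitely many Sinkhorn iterations.

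We then treat all nondegenerate smooth particle losses. For small rewards, each learns a fixed multiple of the true variance, determined by its fourth-order Taylor coefficients. For Sinkhorn divergence with cost $x^2-\kappa x^4+\cdots$ and $m$ transitions per update, the multiple is $1-1/(m(1+3\kappa\varepsilon))$.

## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return [2]. An algorithm is specified by a representation and a loss, such as quantiles with the quantile regression loss [3] or particles with Maximum Mean Discrepancy (MMD) [4]. Sun et al. [1] proposed SinkhornDRL, which pairs particles with Sinkhorn divergence [8, 9]. Their aim was to combine the geometry of optimal transport with the statistical advantages of MMD. They use the quadratic cost and report strong Atari scores, including with vector rewards.

**Limitations of Existing Guarantees.** Two gaps separate the available theory from this algorithm.

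*1) The operator is not the algorithm.* The contraction analysis in [1] concerns the exact Bellman operator, which mixes over all transitions. The algorithm evaluates a nonlinear loss on one transition at a time.

*2) Bias does not identify a limit.* Sampled Wasserstein gradients are known to be biased [5]. This does not say how much bias survives entropic regularization, or where repeated bootstrapping leads.

**Motivation: Two Bellman Equations for a Variance.** The variance of the return solves a Bellman equation with discount $\gamma^2$, driven by the variance of the TD error [6]. The uncertainty Bellman equation [7] has the same form, but is driven by the reciprocal of a visit count. The first measures randomness in the environment, and the second measures lack of data. SinkhornDRL was designed to capture the first. We prove that it solves the second, although it contains no counter.

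**Contributions.**

**(1) Limit of SinkhornDRL.** We give the asymptotic position of every particle. It is the TD iterate, plus the square root of the uncertainty Bellman solution times a fixed shape (Theorem 1).

**(2) Vector rewards and Sinkhorn iterations.** From a small full-rank initialization, the learned covariance becomes isotropic whatever the dependence between reward sources (Corollary 1). From a small initialization, the finite-iteration loss of [1] changes only a constant (Corollary 2).

**(3) A criterion for choosing a loss.** In the small-reward regime, we compute the variance learned by every nondegenerate smooth particle loss (Theorem 2). This shows how Sinkhorn learning interpolates between losing all of the variance and recovering it, as MMD does.

## 2 Preliminary Knowledge

### 2.1 Distributional Reinforcement Learning

Consider a finite MDP with discount $\gamma\in(0,1)$, bounded rewards in $\mathbb R^d$ and a policy $\pi$. We write $z=(s,a)$ for a state–action pair, $\dagger$ for termination and $P=P^\pi$ for the transition kernel on pairs. All functions and particles are zero at $\dagger$.

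The return is $Z^\pi(z)$ and its mean is $Q^\pi(z)$. For $d=1$, the law of total variance gives [6]
$$\operatorname{Var}Z^\pi=\sigma^2+\gamma^2P\operatorname{Var}Z^\pi,\qquad \sigma^2(z)=\operatorname{Var}\big(r+\gamma Q^\pi(z')\mid z\big).\tag{1}$$

### 2.2 Sinkhorn Divergence and the Particle Update

A *cloud* $x=(x_1,\dots,x_N)$, with $N\ge2$, is an $N\times d$ matrix that represents the measure $\frac1N\sum_i\delta_{x_i}$. For a cost $c$ and $\varepsilon>0$, let
$$\mathcal W(x,y)=\min_\Pi\ \frac1N\sum_{i,j}\Pi_{ij}\,c(x_i-y_j)+\varepsilon H(\Pi),\qquad H(\Pi)=\frac1N\sum_{i,j}\Pi_{ij}\log(N\Pi_{ij}).$$
The minimum is over doubly stochastic matrices, and $\Pi^{xy}$ denotes the minimizer. The Sinkhorn divergence, normalized as in [1], is
$$\overline{\mathcal W}(x,y)=2\mathcal W(x,y)-\mathcal W(x,x)-\mathcal W(y,y).$$
Until Section 4.4 the cost is $c(x)=|x|^2$.

The algorithm stores a cloud $x_t(z)$ for each pair. Given a transition $(z_t,r_t,z_t')$ and a loss $\mathcal L$, it sets
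$$y_j=r_t+\gamma x_{t,j}(z_t'),\qquad x_{t+1}(z_t)=x_t(z_t)-\lambda_t\frac N4\nabla_x\mathcal L\big(x_t(z_t),y\big),\tag{2}$$
with $0<\lambda_t\le\frac12$. For $\mathcal L=\overline{\mathcal W}$, this is Algorithm 3 of [1] with a table and an undelayed target. The factor $N/4$ only normalizes the step size.

**Notations.** For the cloud being updated, $Q$ is its mean and $\xi=x-Q$ is the centered cloud. The centered target is $\zeta=\gamma\xi(z')$, and the TD error is $\delta=r+\gamma Q(z')-Q(z)$. A superscript $+$ marks the value after the update. We put
$$\langle\xi,\zeta\rangle=\tfrac1N\textstyle\sum_i\xi_i\cdot\zeta_i,\qquad \Sigma_\xi=\xi^\top\xi/N,\qquad R=\|\xi\|+\|\zeta\|.$$
The covariance of $x_t(z)$ is $\Sigma_t(z)$, written $v_t(z)$ when $d=1$.

Let $\Lambda_t=\sum_{k<t}\lambda_k$. Let $n_t(z)$ and $n_t(z,z')$ be the parts of this sum spent on the pair $z$ and on the transition $(z,z')$. We assume that the data have limiting frequencies:
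$$\Lambda_t\to\infty,\qquad n_t(z,z')/\Lambda_t\to\rho(z)P(z,z'),\qquad \rho_{\min}:=\min_z\rho(z)>0.\tag{F}$$
By *replay* we mean independent transitions with $z_t\sim\rho$. Under replay with deterministic steps and $\Lambda_t\to\infty$, (F) holds almost surely by the strong law of large numbers.

## 3 Related Work

The closest work falls into three groups.

**(1) Convergence of Distributional TD.** Categorical and quantile TD converge in the scalar case [10, 11]. Wiltzer et al. [12] prove convergence of a multivariate categorical method and note that particle TD lacks an analysis. Hong et al. [13] and Debes and Tuytelaars [14] study which losses are compatible with sampled targets, following [5]. Lyle et al. [15] show that several distributional methods reproduce expected-value updates. We know of no earlier result that identifies the limit of SinkhornDRL.

**(2) Sinkhorn Geometry and Gradient Flows.** The splitting of the quadratic Sinkhorn divergence into a mean part and a centered part is known [16], and Proposition 1(1) is its direct consequence. For a fixed target, Hardion and Lacombe [17] analyze the flow between Gaussians and find slower convergence toward singular targets. Feng [18] bounds the long-time error for general targets. Appendix D borrows the positivity argument for the self-plan used there. Our targets are sampled, and they move with the learner.

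**(3) Propagated Uncertainty.** O'Donoghue et al. [7] introduced the uncertainty Bellman equation. They showed that in acyclic MDPs its solution bounds the posterior variance of the values. Choshen et al. [19] used a value function trained with zero rewards as a generalized visit counter. Both constructions were designed for exploration. Here a similar mechanism arises from a loss intended to estimate returns.

## 4 The Limit of Sinkhorn Distributional RL

### 4.1 Sinkhorn Divergence and the Uncertainty Bellman Equation

We first separate the mean from the spread.

**Proposition 1.**

*(1) We have $\overline{\mathcal W}(x,y)=2|\delta|^2+\overline{\mathcal W}(\xi,\zeta)$, and update (2) is*
$$Q^+=Q+\lambda\delta,\qquad \xi^+=\xi+\lambda\big(\Pi^{\xi\zeta}\zeta-\Pi^{\xi\xi}\xi\big).\tag{3}$$
*In particular, given the sequence $(z_t,z'_t,\lambda_t)$, the centered clouds do not depend on the rewards.*

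*(2) Let $\mathcal L$ be any differentiable loss that is invariant under common translations of $x$ and $y$. If its update always gives $Q^+=Q+\lambda\delta$, then $\mathcal L(x,y)=2|\delta|^2+\mathcal L(\xi,\zeta)$, and the same independence holds.*

The proof is in Appendix A. The mean therefore performs TD learning, or Q-learning when the next action is greedy. With a neural network, the loss is the squared TD error plus a term containing no reward.

The behavior of the spread is governed by the next expansion.

**Proposition 2.** *Let $\beta=2/\varepsilon$. As $R\to0$, we have $\overline{\mathcal W}(\xi,\zeta)=\beta\|\Sigma_\xi-\Sigma_\zeta\|_F^2+O(R^6)$ and*
$$\xi^+=\xi+\lambda\big[\beta\,\xi(\Sigma_\zeta-\Sigma_\xi)+E\big],\qquad \|E\|\le C\|\xi\|R^4.\tag{4}$$

The proof is in Appendix B. Let $u_t$ be the solution of the uncertainty Bellman equation
$$u_t(z)=\frac{\varepsilon}{4\,n_t(z)}+\gamma^2\sum_{z'}P(z,z')\,u_t(z').\tag{5}$$

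**Theorem 1.** *Let $d=1$, $N\ge2$ and $\varepsilon\in(0,\infty)$. Assume (F), and that $v_0(z)>0$ for all $z$. Assume also one of the following.*

*(a) **Finite horizon.** The graph of possible transitions has no cycle.*

*(b) **Episodic task.** Termination is reachable from every pair and the step size is constant. The data come from replay, or from consecutive episodes that reach each pair with positive probability.*

*(c) **Continuing task.** Termination or a pair with a self-loop is reachable from every pair. The step size is a constant at most $(1-\gamma)/4$, and the data come from replay.*

*(d) **Any MDP.** The initial variances are at most $c_0\varepsilon$, where $c_0>0$ depends only on $N$, $d$ and $\gamma$.*

*Then, for every $z$,*
$$\frac{v_t(z)}{u_t(z)}\to1,\qquad x_{t,i}(z)=Q_t(z)+\sqrt{u_t(z)}\,\big(\omega_i(z)+o(1)\big).$$
*Here $Q_t$ is the TD iterate, and $\omega(z)$ is a cloud with mean $0$ and variance $1$. In cases (b) and (c) the conclusion holds almost surely.*

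*If the data are fixed and $\xi_0=h\xi^\circ$, then $\omega(z)=\xi^\circ(z)/\|\xi^\circ(z)\|+O(h^2)$ as $h\to0$.*

*Proof Sketch.* The full proof is in Appendices C and D. Positivity of the self-plan gives dissipation inequalities that bring all clouds into the range of (4). There, to leading order,
$$v^+=v+\frac{4\lambda}{\varepsilon}\,v\,\big(\gamma^2v(z')-v\big).$$
This is zero-reward TD learning with a step size proportional to the estimate itself, so $v$ decays like $1/\Lambda_t$. The rescaled variance $w=4\Lambda_tv/\varepsilon$ follows, in logarithmic time,
$$\dot w=w\,[1+\rho(\gamma^2Pw-w)].$$
The positive equilibrium is $w=1/\rho+\gamma^2Pw$, which is (5). We show that $w$ stays away from zero and conclude by a maximum principle.

**Relation to the Return Distribution.** The variance in (1) is a fixed number, while $u_t\to0$. So SinkhornDRL is inconsistent at every pair with a random return, for all $N$ and $\varepsilon$. Its spread records how often the pair and its successors were updated. After a small initialization, its skewness and other standardized moments remain close to their initial values.

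Cases (a) and (d) hold for every data sequence satisfying (F), so they also cover control. If Q-learning under replay converges and the optimal actions are unique, then (5) holds with the kernel of the optimal policy.

### 4.2 Extension to Multi-dimensional Rewards

Modeling the dependence between reward sources is a principal aim of [1].

**Corollary 1.** *Let $d\ge1$ and assume (F). Under any of (a)–(d),*
$$\limsup_t\ \|\Sigma_t(z)\|_{\rm op}/u_t(z)\le1.$$
*Moreover, fix the data and let $\xi_0=h\xi^\circ$, where each $\xi^\circ(z)$ has nonsingular covariance. For all sufficiently small $h>0$,*
$$\Sigma_t(z)/u_t(z)\to I_d.$$

In the second case, every learned correlation between reward sources tends to zero. The proof is in Appendix D.

### 4.3 Approximation by Sinkhorn Iterations

Algorithm 2 of [1] runs $L$ Sinkhorn iterations from $b_0=\mathbf 1$. It returns the transport cost of the resulting plan, without the entropy term. Let $\mathcal L_L$ be the loss obtained by using this cost, normalized to unit mass, in all three terms of $\overline{\mathcal W}$. Gradients are taken through the iterations.

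**Corollary 2.** *Let $L\ge2$ and fix data satisfying (F). If the initial spread is sufficiently small, the conclusions of Theorem 1 and Corollary 1 hold for $\mathcal L_L$ under the same nondegeneracy assumptions, with $\varepsilon/8$ in place of $\varepsilon/4$ in (5). The particle mean $Q_t$ now differs from the TD iterate by $o(1)$.*

The proof is in Appendix E. The choice in [1] is $L=10$.

### 4.4 Interpolation between Wasserstein Distance and MMD

We next ask whether another cost, or more transitions per update, restores the variance. Let $d=1$, and write
$$v=\|\xi\|^2,\qquad v'=\|\zeta\|^2,\qquad \mu_3=\tfrac1N\textstyle\sum_i\xi_i^3,\qquad \tilde R=R+|\delta|.$$
Call a loss *regular* if it is smooth, is invariant under permutations of $x$ and under common translations, and satisfies
$$\mathcal L=2\delta^2+\beta\big[(v-v')^2-2\vartheta\delta^2v\big]+\beta'\delta\mu_3+p(\delta,\zeta)+O(\tilde R^6),\tag{6}$$
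where $\beta>0$ and $p$ is a quartic form.

**Proposition 3.**

*(1) Let $\mathcal L\ge0$ be smooth and vanish when $x=y$. Suppose it is invariant under separate permutations of $x$ and $y$, common translations and a common sign change. If its Taylor coefficients of $\delta^2$ and $vv'$ are nonzero, then it is a positive multiple of a regular loss.*

*(2) Let $c(x)=x^2-\kappa x^4+O(x^6)$ be smooth and even, with $\kappa\ge0$. For target clouds of any size, the Sinkhorn divergence is regular with*
$$\beta=6\kappa+\frac2\varepsilon,\qquad \vartheta=\frac{3\kappa\varepsilon}{1+3\kappa\varepsilon}.$$
*If $\kappa>0$, squared MMD with kernel $-c$ is regular with $\vartheta=1$.*

The proof is in Appendix B. Together with Proposition 1(2) and Lemma 1 below, it shows that the phenomenon extends beyond Sinkhorn divergence. Theorem 1(d) holds for every regular loss whose mean performs TD learning, with $1/(2\beta)$ in place of $\varepsilon/4$ and a loss-dependent threshold.

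Now draw $m$ independent transitions from the *same* pair $z_t$ and pool their $mN$ target particles. Then $\delta$ is the average TD error and $\zeta$ is the centered pooled cloud. The standard algorithm has $m=1$.

**Theorem 2.** *Take a regular loss with $\vartheta\ge0$, replay, and deterministic steps with $\sum\lambda_t=\infty$ and $\sum\lambda_t^2<\infty$. There are $h_0,C>0$, depending only on the loss, $N$, $m$ and $\gamma$, with the following property. Suppose that the rewards and initial particles are bounded by $h\le h_0$, and that all $v_0(z)>0$. Then almost surely, for every $z$,*
$$\limsup_t|Q_t(z)-Q^\pi(z)|\le Ch^3,$$
$$\limsup_t\Big|v_t(z)-\Big(1-\frac{1-\vartheta}{m}\Big)\operatorname{Var}Z^\pi(z)\Big|\le Ch^4.$$

The true variance scales as $h^2$, so this identifies the leading term. The proof is in Appendix F, and Table 1 lists the main cases.

| Loss | Transitions | Fraction of the true variance learned |
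|---|---|---|
| Quadratic Sinkhorn [1], any $\varepsilon$ | $1$ | $0$ |
| Quadratic Sinkhorn, any $\varepsilon$ | $m$ | $1-1/m$ |
| Sinkhorn with cost $x^2-\kappa x^4+\cdots$ | $m$ | $1-\dfrac{1}{m(1+3\kappa\varepsilon)}$ |
| Gaussian MMD [4] | $1$ | $1$ |

*Table 1: Leading-order variance for small rewards.*

## 5 Examples

The following examples are direct consequences of Section 4.

**Two Particles.** For one terminating pair with centered particles $\pm a$, equation (3) reads
$$a^+=a\,[1-\lambda\tanh(2a^2/\varepsilon)].$$
With a constant step size, $a_t^2\sim\varepsilon/(4\lambda t)$ for every reward distribution.

**Reversed Risk.** One arm of a bandit always pays $0$, and the other pays $\pm1$ with equal probability. Suppose the risky arm is sampled nine times as often. Its learned standard deviation is then asymptotically one third of that of the safe arm.

**A Deterministic Chain.** On $1\to2\to\dots\to K\to\dagger$ with zero rewards,
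$$v_t(k)\sim\frac\varepsilon4\sum_{j\ge k}\frac{\gamma^{2(j-k)}}{n_t(j)}.$$
A rarely updated state widens the distributions of all its predecessors.

**Duplicated Rewards.** If a random reward is copied into two coordinates, the two returns have correlation $1$. From a small full-rank initialization, the learned correlation tends to $0$.

## 6 Conclusion, Limitations and Future Work

Tabular SinkhornDRL is TD learning together with a solver for the uncertainty Bellman equation. For other smooth particle losses and small rewards, the single coefficient $\vartheta$ decides how much return variance is learned.

**Limitations.** We do not prove convergence from large initializations outside cases (a)–(c), and the proofs of (b) and (c) give no useful bound on the initial transient. Theorem 2 is a small-reward result and excludes the nonsmooth costs $|x|^\alpha$ with $\alpha<2$. For deep networks we obtain only the decomposition of the loss. Our results do not dispute the scores in [1], since the reward-free term can affect shared features.

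**Future work.** It remains to find what replaces the visit count under function approximation, and to test the particle spread as an exploration bonus.

# Appendix

## A Proof of Proposition 1

(1) For every doubly stochastic $\Pi$,
$$\frac1N\sum_{i,j}\Pi_{ij}|x_i-y_j|^2=|\delta|^2+\|\xi\|^2+\|\zeta\|^2-2\langle\xi,\Pi\zeta\rangle.\tag{7}$$
This gives the splitting, and shows that $\Pi^{xy}=\Pi^{\xi\zeta}$.

By the envelope theorem, $\nabla_x\mathcal W(x,y)=\frac2N(x-\Pi^{xy}y)$. The self-plan is symmetric by uniqueness, so the gradient of $x\mapsto\mathcal W(x,x)$ is $\frac4N(x-\Pi^{xx}x)$. Hence
$$x^+=x+\lambda(\Pi^{xy}y-\Pi^{xx}x).$$
Taking the mean and the centered part gives (3).

(2) The hypothesis says that $\sum_i\nabla_{x_i}\mathcal L=-4\delta$. Thus $\mathcal L-2|\delta|^2$ is unchanged when $x$ alone is translated. It is also unchanged by common translations, so it equals its value at $(\xi,\zeta)$. ∎

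## B Proofs of Propositions 2 and 3

**Expansion in the cost matrix.** Let $\mathsf C$ be a possibly rectangular cost matrix. Write $\tilde{\mathsf C}$ for its orthogonal projection onto matrices with zero row and column sums, and use a bar for the average of all entries.

A coupling of uniform marginals has density $1+U$ with respect to the product measure, where $U$ has zero row and column sums. The objective is
$$\overline{\mathsf C}+\overline{\tilde{\mathsf C}U}+\varepsilon\,\overline{(1+U)\log(1+U)},$$
with entrywise products. Its minimizer is interior and its Hessian is positive definite. By the implicit function theorem, the minimizer and the value are analytic in $\mathsf C$. The first-order condition gives
$$U=-\tilde{\mathsf C}/\varepsilon+O(|\tilde{\mathsf C}|^2),\qquad \mathcal W=\overline{\mathsf C}-\frac1{2\varepsilon}\overline{\tilde{\mathsf C}^2}+O(|\tilde{\mathsf C}|^3).\tag{8}$$

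**Gradients of remainders.** Suppose that a smooth remainder is invariant under permutations of $x$ and vanishes to order six. At $\xi=0$, its gradient in $\xi$ is centered and permutation invariant, so it is zero. Its Hessian vanishes to order four. Its gradient in $\xi$ is therefore $O(\|\xi\|R^4)$, or $O(\|\xi\|\tilde R^4)$ when the order is counted jointly with $\delta$.

**Proposition 2.** For the quadratic cost, $\tilde{\mathsf C}_{ij}=-2\xi_i\cdot\zeta_j$. So (8) gives
$$\mathcal W(\xi,\zeta)=\|\xi\|^2+\|\zeta\|^2-\frac2\varepsilon\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)+O(R^6).$$
Combining the three terms yields the expansion of $\overline{\mathcal W}$. Since
$$\tfrac N4\nabla_\xi\|\Sigma_\xi-\Sigma_\zeta\|_F^2=\xi(\Sigma_\xi-\Sigma_\zeta),$$
equation (4) follows. ∎

**Proposition 3(1).** Terms of odd degree vanish by the sign symmetry. By the fundamental theorem on symmetric polynomials, each Taylor term is a polynomial in $\delta$ and the central moments of the two clouds.

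The quadratic part is $a\delta^2+a_1v+a_2v'$. Nonnegativity gives $a,a_1,a_2\ge0$. Vanishing on the diagonal then gives $a_1=a_2=0$.

At $\delta=0$, the quartic part is $f(\xi)-2\beta vv'+g(\zeta)$. Diagonal points are minima, so the gradient vanishes there. This gives $\nabla f=2\beta v\nabla v$, and hence $f=\beta v^2$. Likewise $g=\beta v'^2$, and nonnegativity gives $\beta\ge0$.

The only other quartic terms involving $\xi$ are $\delta^2v$ and $\delta\mu_3$. Normalizing $a=2$ gives (6).

**Proposition 3(2).** Now $\tilde{\mathsf C}_{ij}=-2\xi_i\zeta_j+O(\tilde R^4)$, so (8) gives
$$\overline{\mathcal W}=\mathrm{MMD}^2_{-c}+\frac2\varepsilon(v-v')^2+O(\tilde R^6).$$
Let $\mu_3'$ be the third moment of $\zeta$. Expanding the fourth powers gives
$$\mathrm{MMD}^2_{-c}=2\delta^2+\kappa\big[6(v-v')^2-12\delta^2(v+v')+8\delta(\mu_3-\mu_3')-2\delta^4\big]+O(\tilde R^6).$$
Comparison with (6) gives the stated coefficients. ∎

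## C The Limit for Small Clouds

This appendix uses only (4) and (F). Multiply all particles by $\sqrt{2\beta}$, so that $2\beta=1$ and $u_t=1/n_t+\gamma^2Pu_t$. For Sinkhorn divergence this sets $\varepsilon=4$, and the constants in (4) then depend only on $N$ and $d$.

Let $\bar v$ and $\underline v$ be the largest and smallest eigenvalues of $\Sigma$, and put $M_t=\max_z\bar v_t(z)$.

**Lemma 1.** *There is $c_1>0$, depending only on $\gamma$, $d$ and the constants in (4), such that $M_0\le c_1$ implies the following.*

*(i) $M_t$ is nonincreasing, and $\limsup_t\bar v_t(z)/u_t(z)\le1$.*

*(ii) If $d=1$ and all $v_0(z)>0$, then $v_t/u_t\to1$ and $\xi_t/\|\xi_t\|$ converges. For $\xi_0=h\xi^\circ$, its total change is $O(h^2)$.*

*(iii) If $\xi_0=h\xi^\circ$ has nonsingular covariances and $h$ is small enough, then $\Sigma_t/u_t\to I_d$.*

*Proof.* **Step 1: one update.** Put $D=\gamma^2\Sigma(z')-\Sigma$, so that $\|D\|_{\rm op}\le M$. Without the term $E$, the new covariance has the same eigenvalues as $\Sigma^{1/2}(I+\lambda D/2)^2\Sigma^{1/2}$. Also,
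$$I-\lambda\Sigma\preceq(I+\lambda D/2)^2\preceq(1+\lambda\gamma^2M+\lambda M^2)I-\lambda\Sigma.$$
For $M\le1\le b$, the map $s\mapsto s(b-\lambda s)$ is increasing on $[0,M]$. The term $E$ moves each singular value of $\xi/\sqrt N$ by at most $C\lambda\sqrt{\bar v}M^2$.

Set $q=(1+\gamma^2)/2$. For $M\le c_1$ with $c_1$ small, these facts give
$$\bar v^+\le\bar v\,[1+\lambda(qM-\bar v)],\tag{9}$$
$$\underline v^+\ge\underline v\,\Big[1-\lambda\underline v-C\lambda M^2\sqrt{\bar v/\underline v}\Big]\quad\text{if }\underline v>0.\tag{10}$$
For any $\ell\ge qM$, inequality (9) gives $\bar v^+-\ell\le(\bar v-\ell)(1-\lambda\bar v)$. Therefore
$$(\bar v^+-\ell)_+\le e^{-\lambda\ell}(\bar v-\ell)_+.\tag{11}$$
Taking $\ell=M$ shows that $M_t$ is nonincreasing.

**Step 2: an upper bound of the right order.** Choose $\eta\in(0,\frac12)$ with $(1+2\eta)(1+q)/2\le1$. Put $T_t=T_0+\Lambda_t$. By (F), every sufficiently large $T_0\ge1/\eta$ satisfies
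$$|n_t(z)-\rho(z)\Lambda_t|\le\rho_{\min}\eta T_t/6\qquad\text{for all }t,z.$$

Split time into blocks $[t,t')$, where $t'$ is the first time with $T_{t'}\ge(1+\eta)T_t$. Then $T_{t'}\le(1+2\eta)T_t$, and every pair receives total step at least $\rho_{\min}\eta T_t/2$ in the block. Applying (11) with $\ell=qM_t$ gives
$$M_{t'}\le M_t\big[q+(1-q)\exp(-q\rho_{\min}\eta\,T_tM_t/2)\big].$$

Let $A_0=2\log2/(q\rho_{\min}\eta)$. If $T_tM_t\ge A_0$, then $T_{t'}M_{t'}\le T_tM_t$. Within any block, the product at most doubles. Hence
$$T_tM_t\le2\max(T_0M_0,2A_0)\qquad\text{for all }t.\tag{12}$$
In particular, $\sum_t\lambda_tM_t^2<\infty$.

When $\xi_0=h\xi^\circ$ and $h$ is small, take $T_0=h^{-2}$. The bound (12) is then independent of $h$, and $\sum_t\lambda_tM_t^2=O(h^2)$.

**Step 3: a lower bound of the right order.** In case (ii), inequality (10) keeps $v$ positive and gives
$$1/v^+\le(1+2C\lambda M^2)/v+2\lambda.$$
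Since $\sum\lambda_tM_t^2<\infty$, we obtain $1/v_t=O(T_t)$.

In case (iii), choose $A\ge3$, independent of $h$, such that $M_t\le A/T_t$ and $1/\underline v_0\le AT_0$. Suppose that $1/\underline v_t\le AT_t$. Then $\sqrt{\bar v/\underline v}\le A$, and for large $T_0$ inequality (10) gives
$$1/\underline v^+\le1/\underline v+2\lambda+2C\lambda A^4/T_t\le AT_t+3\lambda\le AT_{t+1}.$$
By induction, $1/\underline v_t\le AT_t$ for all $t$.

In both cases, $T_t\underline v_t$ stays away from zero.

**Step 4: the limiting equation.** We use the ODE method [21]. Let $W_t=T_t\Sigma_t$, which is bounded by (12), and write $\{X,Y\}=XY+YX$. By (4),
$$W_{t+1}(z)-W_t(z)=\frac{\lambda_t}{T_t}\Big[W_t(z)+\tfrac12\mathbf 1_{z=z_t}\big\{W_t(z),\gamma^2W_t(z_t')-W_t(z)\big\}+O(1/T_t)\Big].$$

Given $t_j\to\infty$, interpolate $W_t$ linearly as a function of $s=T_t/T_{t_j}\in[\frac12,2]$. These functions are bounded and uniformly Lipschitz, so a subsequence converges uniformly.

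For each transition type $(z,z')$, place mass $\lambda_t/T_{t_j}$ at $T_t/T_{t_j}$ whenever that transition occurs. By (F), this measure converges weakly to $\rho(z)P(z,z')\,ds$. Summing the recursion and passing to the limit gives
$$s\,\frac{d}{ds}W(z)=W(z)+\frac{\rho(z)}2\big\{W(z),\gamma^2(PW)(z)-W(z)\big\}.\tag{13}$$

**Step 5: a maximum principle.** Let $w>0$ solve $w=1/\rho+\gamma^2Pw$. By (F), $T_tu_t\to w$. Put
$$k=\limsup_t\max_zT_t\bar v_t(z)/w(z),$$
and choose $t_j$ along which this limit is attained.

The limiting solution satisfies $W(z)\preceq kw(z)I$ for all $s$ and $z$. At $s=1$, there are a pair $z$ and a unit vector $e$ with $W(z)e=kw(z)e$. So $e^\top W(z)e$ has a maximum at $s=1$, and (13) gives
$$0=kw(z)\Big[1+\rho(z)\big(\gamma^2e^\top(PW)(z)e-kw(z)\big)\Big]\le kw(z)(1-k).$$
Hence $k\le1$, which proves (i).

Apply the same argument to $k_-=\liminf_t\min_zT_t\underline v_t(z)/w(z)$. It gives $0\ge k_-(1-k_-)$. In cases (ii) and (iii), Step 3 shows that $k_->0$. So $k_-\ge1$, and $\Sigma_t/u_t\to I_d$.

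Finally, when $d=1$, the main term of (4) multiplies $\xi$ by a scalar close to $1$. The direction $\xi/\|\xi\|$ therefore moves by $O(\lambda_tM_t^2)$ in each step. The bounds on $\sum\lambda_tM_t^2$ in Step 2 complete (ii). ∎

## D Proofs of Theorem 1 and Corollary 1

Lemma 1 proves case (d) and the statements about $h\to0$. Condition (F) is unaffected by discarding finitely many steps. For cases (a)–(c), it therefore suffices to show that nonzero clouds stay nonzero, and that all clouds are small at some common time.

### D.1 Global estimates

By (7), $\Pi^{\xi\zeta}$ maximizes
$$\langle\xi,\Pi\zeta\rangle-\tfrac\varepsilon2H(\Pi),\qquad\text{where }0\le H\le\log N.$$
Comparison with the uniform matrix gives $\langle\xi,\Pi^{\xi\zeta}\zeta\rangle\ge0$.

Put $K=\Pi^{\xi\xi}$ and $G(\xi)=\langle\xi,K\xi\rangle$. The matrix $K$ is stochastic and has entries $a_ia_je^{2\xi_i\cdot\xi_j/\varepsilon}$. The exponential kernel is positive semidefinite, so $0\preceq K\preceq I$.

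Comparison with $\Pi=I$ gives $G\ge\|\xi\|^2-b^2$, where $b^2=\frac\varepsilon2\log N$. Moving from the uniform matrix toward $I$ increases the objective at initial rate $\|\xi\|^2$. Hence $G(\xi)>0$ whenever $\xi\ne0$.

*Nonvanishing.* By (3), $\langle\xi,\xi^+\rangle\ge(1-\lambda)\|\xi\|^2$.

*Boundedness.* We have $\|(I-K)\xi\|^2\le\langle\xi,(I-K)\xi\rangle\le b^2$. Thus
$$\|\xi^+\|\le(1-\lambda)\|\xi\|+\lambda(\|\zeta\|+b).$$
All centered clouds therefore stay in the ball of radius $B=\max\{\max_z\|\xi_0(z)\|,\ b/(1-\gamma)\}$.

*Bounded growth.* The update is smooth and sends $\xi=0$ to $0$. So $\|\xi^+\|\le\Gamma\|\xi\|$ on this ball, for some $\Gamma\ge1$.

*Small targets.* Since $(I-\lambda K)^2\preceq I-\lambda K$ and $\|\Pi\zeta\|\le\|\zeta\|$,
$$\|\xi^+\|\le\|\xi\|+\|\zeta\|,\qquad \|\xi^+\|^2\le\|\xi\|^2-\lambda G(\xi)+3\lambda B\|\zeta\|.\tag{14}$$

*Self-loops.* Let $K_\gamma=\Pi^{\xi,\gamma\xi}$. It is the self-plan of $\sqrt\gamma\,\xi$, so $0\preceq K_\gamma\preceq I$. Adding the optimality inequalities for $K$ and $K_\gamma$ gives $\langle\xi,K_\gamma\xi\rangle\le G$. Hence $\|(K-\gamma K_\gamma)\xi\|^2\le4G$. For $\lambda\le(1-\gamma)/4$, it follows that
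$$\|\xi^+\|^2\le\|\xi\|^2-2\lambda(1-\gamma)G+4\lambda^2G\le\|\xi\|^2-\lambda(1-\gamma)G.\tag{15}$$

**Lemma 2.** *For each $a\in(0,B]$ there are $a'\in(0,a]$ and $\ell<\infty$ with the following property. Suppose that successive updates of one cloud have total step at least $\ell$. Suppose also that each has $\|\zeta\|\le a'$, or is a self-loop with $\lambda\le(1-\gamma)/4$. Then $\|\xi\|\le a$ at the end.*

*Proof.* Let $g>0$ be the minimum of $G$ on $\{a/2\le\|\xi\|\le B\}$, and put $a'=\min\{a/2,\,g/(6B)\}$. By (14) and (15), an update with $\|\xi\|\ge a/2$ lowers $\|\xi\|^2$ by at least $\lambda(1-\gamma)g/2$. An update with $\|\xi\|<a/2$ leaves $\|\xi^+\|\le a$. Any $\ell>2B^2/((1-\gamma)g)$ therefore works. ∎

### D.2 Reaching the small regime

**Case (a).** Every pair receives infinite total step. If the centered clouds of all successors of $z$ tend to zero, Lemma 2 shows that $\xi_t(z)\to0$. Backward induction from $\dagger$ proves the claim.

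**Cases (b) and (c).** Order the pairs $z^1,\dots,z^J$ by their distance to termination, or in (c) to termination or a self-loop. Choose for each pair a possible successor that is $\dagger$, an earlier pair, or in (c) the pair itself.

Define a *move* for $z^k$ as follows.

- Under replay, it is the chosen transition from $z^k$.
- Under episodic sampling, it is an episode that takes a shortest path to $z^k$ and then follows the chosen successors to $\dagger$.

Each move has positive probability. It updates $z^k$ exactly once and every earlier pair at most twice.

Choose $a_J$ small enough for Lemma 1. Working backward, take $a_k'$ and $\ell_k$ from Lemma 2 applied to $a_k$, and put
$$j_k=\lceil\ell_k/\lambda\rceil,\qquad a_{k-1}=a_k'\,\Gamma^{-2j_k}.$$
Consider the finite word consisting of $j_1$ moves for $z^1$, then $j_2$ moves for $z^2$, and so on.

After its $k$th part, the centered clouds at $z^1,\dots,z^k$ have norm at most $a_k$. Indeed, the earlier clouds stay below $a_k'$ during that part by bounded growth, and Lemma 2 then applies to $z^k$. This holds from every configuration in the ball of radius $B$.

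The transitions, or the episodes, are independent and identically distributed. The word therefore occurs almost surely, and Lemma 1 applies from its end. ∎

## E Proof of Corollary 2

We use Birkhoff's theorem (see [20]). A positive matrix $\mathcal K$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$, where
$$\Delta=\max_{i,j,k,l}\log\frac{\mathcal K_{ij}\mathcal K_{kl}}{\mathcal K_{il}\mathcal K_{kj}}.$$

For $\mathcal K_{ij}=e^{-|x_i-y_j|^2/\varepsilon}$, we have $\Delta=O(R^2)$. For bounded $\delta$, the optimal scaling $b^*=1/(\mathcal K^\top a^*)$ is at projective distance $O(R)$ from $\mathbf 1$. Each half-iteration gains a factor $O(R^2)$. After $L\ge2$ iterations, both scalings are within $O(R^7)$ of the optimal ones. The two plans have equal total mass, so they differ by $O(R^7)$.

By (8), $\langle\xi,\Pi^{\xi\zeta}\zeta\rangle=\frac2\varepsilon\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)+O(R^6)$. Substituting in (7) gives
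$$\mathcal L_L=2|\delta|^2+\frac4\varepsilon\|\Sigma_\xi-\Sigma_\zeta\|_F^2+O(R^6).$$
The remainder is analytic, is invariant under permutations of $x$, and vanishes to order six in $(\xi,\zeta)$ for every $\delta$. By Appendix B, (4) holds with $\beta=4/\varepsilon$. Moreover,
$$Q^+=Q+\lambda\big(\delta+O(R^6)\big).$$
Both estimates are uniform for bounded $\delta$.

Let $r_{\max}$ bound the rewards, and put $B_Q=\max\{\max_z|Q_0(z)|,\ (r_{\max}+1)/(1-\gamma)\}$. If $M_0$ is small, a joint induction gives $|Q_t|\le B_Q$ and $M_t\le M_0$. Lemma 1 then applies.

The difference $e_t$ between $Q_t$ and the TD iterate is bounded and satisfies
$$e^+=(1-\lambda)e+\lambda\big(\gamma e(z')+o(1)\big).$$
Every pair receives infinite total step, so $\limsup_t\max_z|e_t|\le\gamma\limsup_t\max_z|e_t|$. Hence $e_t\to0$. ∎

## F Proof of Theorem 2

**One update.** Differentiate (6) and bound the remainder as in Appendix B. This gives $\|\xi^+-\xi\|=O(\lambda\|\xi\|\tilde R^2)$, so $v$ stays positive while $\tilde R$ is small. It also gives
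$$Q^+=Q+\lambda\big[\delta+O(\tilde R^3)\big],\tag{16}$$
$$\log v^+=\log v+\lambda\Big[2\beta(v'+\vartheta\delta^2-v)-\tfrac32\beta'\delta\,\frac{\mu_3}{v}+O(\tilde R^4)\Big].\tag{17}$$
Note that $|\mu_3|/v\le\sqrt{Nv}$. If $\delta_1,\dots,\delta_m$ are the individual TD errors, then
$$v'=\frac1m\sum_k\gamma^2v(z_k')+\frac1m\sum_k(\delta_k-\delta)^2.\tag{18}$$

**An invariant region.** Consider the region where $|Q(z)|\le2h/(1-\gamma)$ and $v(z)\le Ah^2$ for all $z$, with $A\ge1$. It contains the initial condition.

In this region, the bracket in (17) is at most
$$2\beta\big(\gamma^2Ah^2+C_1(1+\sqrt A)h^2-v\big)+O(h^4),$$
where $C_1$ does not depend on $A$. Choose $A$ large and then $h_0$ small, so that this is at most $2\beta(Ah^2-v)$.

For small $h$, the map $v\mapsto v\exp(2\beta\lambda(Ah^2-v))$ is increasing on $[0,Ah^2]$ and fixes the right endpoint. So the bound on $v$ is preserved. The error term in (16) is at most $h$, so the bound on $Q$ is preserved too. Thus $\tilde R=O(h)$ at all times.

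**A drift principle.** Suppose that $Y_{t+1}=Y_t+\lambda_tg_t$, where $g_t$ is bounded and has conditional mean $b_t$. The martingale $\sum\lambda_t(g_t-b_t)$ converges almost surely.

On that event, suppose that for all large $t$ we have $b_t\le-c<0$ whenever $Y_t\ge Y^*$. Since $\sum\lambda_t=\infty$, the process cannot stay above $Y^*$ forever. Each late excursion exceeds $Y^*$ by at most one step plus a tail increment of the martingale. Hence $\limsup Y_t\le Y^*$. The symmetric statement holds for $\liminf$.

**The means.** By (16), the drift of $e_t(z)=Q_t(z)-Q^\pi(z)$ is
$$\rho(z)\big[\gamma(Pe_t)(z)-e_t(z)+O(h^3)\big].$$
Put $e^*=\limsup_t\max_z|e_t(z)|$. The drift principle gives $e^*\le\gamma e^*+O(h^3)$, which proves the first claim.

**The variances.** For large $t$, condition on the past and on $z_t=z$. The first claim and (18) give
$$\mathbb E\delta=O(h^3),\qquad \mathbb E\delta^2=\frac{\sigma^2}{m}+O(h^4),\qquad \mathbb Ev'=\gamma^2Pv_t+\Big(1-\frac1m\Big)\sigma^2+O(h^4).$$
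The factor $\mu_3/v$ is $O(h)$ and is known before the transitions are drawn. Put $\vartheta_m=1-(1-\vartheta)/m$. By (17), the drift of $\log v_t(z)$ is
$$2\beta\rho(z)\big[\vartheta_m\sigma^2(z)+\gamma^2(Pv_t)(z)-v_t(z)+O(h^4)\big].$$

Let $v^*$ and $v_*$ be the coordinatewise upper and lower limits of $v_t$. The drift principle gives
$$v^*\le\vartheta_m\sigma^2+\gamma^2Pv^*+Ch^4,\qquad v_*\ge\vartheta_m\sigma^2+\gamma^2Pv_*-Ch^4.$$
The second inequality is automatic wherever its right side is not positive.

The matrix $(I-\gamma^2P)^{-1}$ is nonnegative, with row sums at most $1/(1-\gamma^2)$. Applying it and using (1) shows that $v^*$ and $v_*$ both lie within $Ch^4/(1-\gamma^2)$ of $\vartheta_m\operatorname{Var}Z^\pi$. ∎
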